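# Sharp Error Tolerances of a Distributed Multi-Proximal Algorithm for Resource Allocation with Compact Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-proximal algorithm of Wei, Shang, Fang, Zeng, Dou and Pardalos uses an exponentially convergent estimate of the left eigenvector of a directed graph. We determine how far this requirement can be relaxed for problems with $q\ge3$ resources, at least $q+1$ agents, Lipschitz penalties and compact local constraints, when the initial states lie in their natural domains. Write the estimation error as $A(t)/\sqrt t$. Convergence to the optimum is guaranteed exactly for bounded envelopes of $A$. A nondecreasing envelope $A$ allows convergence to a wrong feasible point exactly when $\int^\infty dt/(tA(t)^{q-1})<\infty$. For random errors, bounded $p$-th moments of the dyadic maxima of $A$ guarantee almost sure convergence exactly when $p\ge q-1$. The counterexamples have unbounded multiplier sets. They also show that the algorithm need not be integral input-to-state stable (iISS) with respect to its optimal equilibria.

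## 1 Introduction

This paper asks how accurately the agents of a weight-unbalanced network must know the left eigenvector of its Laplacian in order to allocate resources optimally. Wei et al. [1] designed a Lipschitz continuous primal-dual algorithm for local costs with several nonsmooth terms, such as the constrained fused LASSO. They estimate the eigenvector with an exponentially small error and treat this error as an input. Estimates obtained from noisy measurements converge much more slowly, typically like $t^{-1/2}$. When the demand lies on the boundary of what the agents can supply, such errors can carry the multiplier arbitrarily far. Whether the allocation survives this drift turns out to depend on the number of resources.

### Literature review

The analysis in [1] adapts the iISS theory of [2] to sets of equilibria. Input-to-state stability of saddle-point dynamics was proved in [3] for smooth strongly convex problems with equality constraints. Without error bounds, the customary requirement is that errors be summable [4]. The recent convergence theory for continua of equilibria in [5] likewise uses integrable inputs. The obstacle to weaker requirements is that a convex function with unbounded level sets can have small gradients far above its infimum [6]. We know of no earlier tolerance threshold for these dynamics that depends on the dimension.

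Several of our tools are borrowed. Lemma 1 uses a regularized gap function [7] as a storage function, in the manner of $\delta$-passivity [8]. The quadratic form $W$ in Lemma 3 comes from [1], although we apply it to velocities. Telescoping a monotone functional over nested convex sets goes back to [9]; see also [10] for effects of finite dimension on gradient flows. The square-root scale in Lemmas 2 and 5 is the usual one in the approximation of convex bodies [11].

### Contribution

All results hold under Assumptions 1–4 below, with $q\ge3$. The negative results need at least $q+1$ agents, and they hold on every strongly connected graph of that size.

**(i)** Every problem tolerates errors $\tau(t)/\sqrt t$ for some $\tau$ with $\int^\infty dt/(t\tau^{q-1})<\infty$ (Theorem 1). An explicit construction shows that the exponent $q-1$ is optimal (Theorem 2).

**(ii)** This gives exact criteria for convergence, for the exclusion of wrong limits, and for almost sure convergence (Theorem 3). For example, errors of size $t^{-1/2}(\log t)^{\vartheta}$ can produce a wrong limit if and only if $\vartheta>1/(q-1)$.

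**(iii)** The iISS property used in the proof of [1, Theorem 2] can fail (Corollary 1). For the problems considered here, the conclusion of that theorem survives, and under far larger errors.

### Organization

Section 2 gives the preliminaries and Section 3 the model. Section 4 proves the upper and lower bounds. Section 5 applies them to specific errors, and Section 6 concludes.

## 2 Mathematical Preliminaries

The Euclidean norm is $|\cdot|$. The letters $C$ and $\kappa$ denote positive constants, independent of time, whose values may change.

### 2.1 Graph Theory

Let $L$ be the in-degree Laplacian of a strongly connected weighted digraph on $n$ nodes. There is a positive vector $h$ with $h^TL=0$ and $\sum_ih_i=1$. Put $H=\operatorname{diag}(h)$ and $h^*=\min_ih_i$. The matrix $(HL+L^TH)/2$ is positive semidefinite with kernel spanned by $\mathbf 1$. Its smallest positive eigenvalue is denoted by $\lambda_2$.

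These matrices act blockwise on $(\mathbb R^q)^n$. We write $|y|_H^2=y^THy$ and $\mathcal T=\{y:\sum_ih_iy_i=0\}$. The orthogonal projection onto $\{y:\sum_iy_i=0\}$ is $\Pi$. Both $L$ and $\Pi$ are injective on $\mathcal T$.

### 2.2 Proximal Operator

For a closed proper convex function $\psi$, the equation $p=\operatorname{prox}_\psi[y]$ means $y-p\in\partial\psi(p)$. The Moreau envelope $M_\psi(y)=\psi(p)+\frac12|y-p|^2$ has gradient $y-p$, and $\operatorname{prox}_{\psi^*}[y]=y-p$.

**Lemma 1.** *Let $e(t)$ be locally Lipschitz, $\gamma>0$ and $\psi(y(0))<\infty$. Suppose that*
$$\dot y=\gamma r,\qquad r=p-y,\qquad p=\operatorname{prox}_\psi[y+e].$$
*Define $\pi$ by $\dot\pi=\gamma(\psi(p)-\pi)$ and $\pi(0)=\psi(y(0))$. Put $B=\pi-\psi(p)+(e-r)\cdot r$ and $G=B+\frac12|r|^2$. Then $\psi(y)\le\pi$, $B\ge0$, and*
$$\dot G=r\cdot\dot e-\gamma B,\qquad e\cdot\dot y-\dot\pi=\gamma(B+|r|^2),\tag{1}$$
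$$(e-r)\cdot(y-\hat y)\ge\pi-B-\psi(\hat y)\quad\text{for all }\hat y.\tag{2}$$

**Proof.** The pair $(y(t),\pi(t))$ is a weighted average of $(y(0),\psi(y(0)))$ and earlier values of $(p,\psi(p))$. Jensen's inequality gives $\psi(y)\le\pi$. Inequality (2) restates $e-r\in\partial\psi(p)$, and the choice $\hat y=y$ gives $B\ge0$. The first identity in (1) follows by differentiating $G=\pi+\frac12|e|^2-M_\psi(y+e)$. The second follows from the definition of $B$. ∎

### 2.3 Dilations of a Convex Set

The next lemma is the source of the dependence on dimension.

**Lemma 2.** *Let $N\ge2$, and let $Z\subset\mathbb R^N$ be closed and convex with $0\in Z$. Put*
$$\vartheta_l=2^{-l}\sup\{\operatorname{dist}(\lambda,Z):\lambda\in3Z,\ |\lambda|\le2^l\}.$$
*Then $\sum_{l\ge0}\vartheta_l^{N/2}<\infty$.*

**Proof.** The numbers $\Psi_l=\int_{|y|\le5}\operatorname{dist}(y,2^{-l}Z)\,dy$ are bounded and nondecreasing in $l$.

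Take $\lambda\in3Z\setminus Z$ with $2^{l-1}<|\lambda|\le2^l$. Let $\nu$ be the unit vector pointing from its projection on $Z$ to $\lambda$. Put $e=2^{-l}\lambda$ and $\delta=\nu\cdot e\le1$. Since $0\in Z$,
$$\delta\ge2^{-l}\operatorname{dist}(\lambda,Z),\qquad 2^{-l-2}Z\subset\{y:\nu\cdot y\le\delta/4\},\qquad[0,2e]\subset2^{3-l}Z.$$
Consider the points $y=t_1e+t_2\nu+\xi$ with $t_1,t_2\in[1,2]$, $\xi\perp\nu$ and $|\xi|^2\le\delta/2$. They satisfy $|y|\le5$ and
$$\operatorname{dist}(y,2^{3-l}Z)\le t_2+\delta/4,\qquad\operatorname{dist}(y,2^{-l-2}Z)\ge t_2+3\delta/4.$$
Their projection on $\nu^\perp$ is the sum of a segment of length $|e-\delta\nu|$ and a ball of radius $\sqrt{\delta/2}$. Every fibre has length at least one. As $|e-\delta\nu|+\sqrt\delta\ge1/2$, these points fill a volume of at least $\kappa\delta^{(N-2)/2}$. Hence
$$\Psi_{l+2}-\Psi_{l-3}\ge\kappa\delta^{N/2},$$
where $\kappa$ depends only on $N$.

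Let $\tilde\vartheta_l$ be defined like $\vartheta_l$, but over this annulus only, with $\sup\emptyset=0$. Telescoping gives $\sum_l\tilde\vartheta_l^{N/2}<\infty$. The claim follows from $\vartheta_l\le\max\{2^{-l},\max_{0\le i\le l}2^{i-l}\tilde\vartheta_i\}$. ∎

### 2.4 Integral Input-to-State Stability with Respect to a Set

As in [1], a time-invariant system with state $\phi$ and input $u$ is iISS with respect to $\mathcal M$ if its solutions exist for all $t\ge0$ and satisfy
$$\alpha_1(\operatorname{dist}(\phi(t),\mathcal M))\le\alpha_2(\operatorname{dist}(\phi(0),\mathcal M),t)+\int_0^t\alpha_3(|u|)\tag{3}$$
for some $\alpha_1\in\mathcal K_\infty$, $\alpha_2\in\mathcal{KL}$ and $\alpha_3\in\mathcal K$.

## 3 Problem Description

Agent $i$ chooses $x_i\in\mathbb R^q$ and has cost $f_i=\sum_{j=0}^mf_i^j$. With $F^j(x)=\sum_if_i^j(x_i)$, the problem is
$$\min F(x)=\sum_{j=0}^mF^j(x)\quad\text{subject to}\quad s(x):=\sum_{i=1}^n(x_i-d_i)=0.\tag{4}$$
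The algorithm of [1], with an estimate $Y(t)$ of $H$, is
$$\begin{aligned}
\dot x&=\operatorname{prox}_{F^m}\Big[x-\nabla F^0(x)+v+\gamma\sum_{j=1}^{m-1}z^j\Big]-x,\\
\dot z^j&=\operatorname{prox}_{F^j}[x-\gamma z^j]-x,\qquad1\le j<m,\\
\dot v&=-Y(t)^{-1}(x-d)-\alpha Lv-w,\\
\dot w&=\alpha Lv.
\end{aligned}\tag{5}$$

**Assumption 1.** Each $f_i^0$ is $C^2$ and $c$-strongly convex. For $1\le j<m$, each $f_i^j$ is convex and globally Lipschitz. Each $f_i^m$ is the indicator function of a compact convex set $\Omega_i$.

**Assumption 2.** Problem (4) is feasible. Its unique solution is $x^*$.

**Assumption 3.** The graph is strongly connected and $\gamma>0$. For some $\eta>0$, we have $(\eta+1)ch^*>1$ and $\alpha\eta\lambda_2>(\eta+1)^2$.

**Assumption 4.** Initially $x_i(0)\in\Omega_i$, $-\gamma z_i^j(0)\in\operatorname{dom}(f_i^j)^*$ and $w(0)=0$.

**Remark 1.** Assumption 3 follows from the gain conditions of [1]. Assumptions 1 and 4 restrict the setting of [1], but the costs and initial states of its fused LASSO example satisfy them. Proximal operators are evaluated exactly, and we do not require closed formulas for them.

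We allow any positive diagonal measurable $Y$ for which $Y^{-1}$ is locally bounded. Its relative error, and the amplitude of that error on the window $I_k=[2^k,2^{k+1})$, $k\ge0$, are
$$\rho(t)=\max_i|1-h_i/Y_{ii}(t)|,\qquad A_k=\sup_{t\in I_k}\sqrt t\,\rho(t).$$
In [1], $\rho$ either vanishes or decays exponentially.

Put $\mu^j=-\gamma z^j$. Then $\dot\mu^j=\gamma(\operatorname{prox}_{(F^j)^*}[\mu^j+x]-\mu^j)$. By Lemma 1, $x$ stays in $\Omega=\prod_i\Omega_i$, and $\mu^j$ stays in the bounded set $\operatorname{dom}(F^j)^*$. Solutions therefore exist for all $t\ge0$. Moreover $w\in\mathcal T$.

Let $b=(I-HY^{-1})(x-d)$, $\sigma=\sum_ih_iv_i$ and $v_\perp=v-\mathbf 1\otimes\sigma$. Then $|b|\le C\rho$ and
$$\dot v=-H^{-1}(x-d-b)-\alpha Lv-w,\qquad\dot\sigma=-s+\sum_ib_i.\tag{6}$$
The dual gap is the convex function
$$\Delta(\sigma)=F(x^*)-\min_{x\in\Omega}\{F(x)-\sigma\cdot s(x)\}\ge0.$$
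Since $\Omega$ is compact, the minimax theorem gives $\inf\Delta=0$. We write $S_\varepsilon=\{\Delta\le\varepsilon\}$.

## 4 Error Tolerance of the Multi-Proximal Algorithm

Throughout this section Assumptions 1–4 hold, $q\ge3$, and $N=q-1$.

### 4.1 Errors That Are Tolerated

We first show that (5) behaves like a perturbed gradient flow of $\Delta$.

**Lemma 3.** *Along each solution there are locally absolutely continuous functions $E,\mathcal G\ge0$ such that, for all $\hat\sigma\in\mathbb R^q$,*
$$\dot E\le-\kappa\mathcal G+C\rho^2,\qquad\dot{\mathcal G}\le C\rho^2,\qquad|s|^2\le C\mathcal G,\tag{7}$$
$$\max\Big\{\frac c4|x-x^*|^2,\ \Delta(\sigma)\Big\}\le E\le\Delta(\hat\sigma)+C\mathcal G+C\sqrt{\mathcal G}\,(1+|\sigma-\hat\sigma|),\tag{8}$$
$$\max_{[0,t]}|\sigma|^2+\int_0^tE\le C\Big[1+t+\int_0^t\rho^2+\Big(\int_0^t\rho\Big)^2\Big].\tag{9}$$

**Proof.** **i)** Put $\theta=-H^{-1}(x-d)-\alpha Lv-w$ and $\omega=\alpha Lv\in\mathcal T$. Then $\sum_ih_i\theta_i=-s$, $|v_\perp|\le C|\omega|$ and $\dot v=\theta+H^{-1}b$. Also
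$$\dot\theta=-H^{-1}\dot x-\alpha L\dot v-\omega,\qquad\dot\omega=\alpha L\dot v.$$
For $W=(\eta|\theta|_H^2+|\theta+\omega|_H^2)/(2\eta+2)$ this gives
$$(\eta+1)(\dot W+\theta\cdot\dot x)=-\omega\cdot\dot x-\eta\alpha\,\theta^THL(\theta+H^{-1}b)-(\eta+1)\theta^TH\omega-|\omega|_H^2.$$
On the right, $\theta$ may be replaced by $\Pi\theta$. We use
$$|\omega\cdot\dot x|\le\frac{|\dot x|^2}{2h^*}+\frac{|\omega|_H^2}2,\qquad(\eta+1)|\theta^TH\omega|\le(\eta+1)^2|\Pi\theta|^2+\frac{|\omega|_H^2}4.$$
With Assumption 3, these yield
$$\dot W\le-\theta\cdot\dot x+\frac c2|\dot x|^2-\kappa(|\Pi\theta|^2+|\omega|^2)+C\rho^2.\tag{10}$$

**ii)** Apply Lemma 1 to $x$, with $\psi=F^m$, rate $1$ and $e=v-\nabla F^0(x)-\sum_j\mu^j$. This gives $B_m$ and $G_m$, with $\pi\equiv0$. Apply it also to each $\mu^j$, with $\psi=(F^j)^*$, rate $\gamma$ and $e=x$. This gives $r_j,\pi_j,B_j,G_j$. Sums over $j$ run from $1$ to $m-1$. Define
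$$\mathcal G=G_m+\gamma\sum_jG_j+W,\qquad Q=|\dot x|^2+B_m+\sum_jB_j+|\Pi\theta|^2+|\omega|^2.$$
Up to constant factors, $\mathcal G$ equals $Q+\sum_j|r_j|^2+|s|^2$. In $\dot{\mathcal G}$, the terms $\dot x\cdot\dot\mu^j$ and $\dot x\cdot\theta$ cancel by (1) and (10). Since $\nabla^2F^0\succeq cI$,
$$\dot{\mathcal G}\le-\kappa Q+C\rho^2.$$
Next let $\mathcal L=F^0(x)+\sum_j(\mu^j\cdot x-\pi_j)-\sigma\cdot s$. By (1) and (6),
$$\dot{\mathcal L}=v_\perp\cdot\dot x-B_m-|\dot x|^2+\gamma\sum_j(B_j+|r_j|^2)+|s|^2-s\cdot\sum_ib_i.$$
Thus $\dot{\mathcal L}\ge\kappa\mathcal G-CQ-C\rho^2$. For a large constant $M$, the function $E=F(x^*)-\mathcal L+M\mathcal G$ satisfies (7).

**iii)** Let $\hat x\in\Omega$. Combine (2) for $x$, strong convexity of $F^0$, and the inequality $\mu^j\cdot\hat x-\pi_j\le F^j(\hat x)$. The result is
$$\begin{aligned}\mathcal L&\le F(\hat x)-\sigma\cdot s(\hat x)-\tfrac c2|x-\hat x|^2+(v_\perp-\dot x)\cdot(x-\hat x)+B_m\\&\le F(\hat x)-\sigma\cdot s(\hat x)-\tfrac c4|x-\hat x|^2+CQ.\end{aligned}$$
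Take $\hat x=x^*$, and then take the minimizer in the definition of $\Delta(\sigma)$. For large $M$ this gives the left inequality in (8).

Now apply (2) to $\mu^j$ with $\hat y\in\partial F^j(x)$. As $\operatorname{dom}(F^j)^*$ is bounded, $\mu^j\cdot x-\pi_j\ge F^j(x)-B_j-C|r_j|$. Therefore
$$E\le F(x^*)-F(x)+\sigma\cdot s+C(\mathcal G+\sqrt{\mathcal G}).\tag{11}$$
Since $F(x^*)-F(x)+\hat\sigma\cdot s\le\Delta(\hat\sigma)$, the right inequality in (8) follows.

**iv)** By (11), $-\sigma\cdot s\le C-E+C\mathcal G$. For a large constant $M'$, (6) and (7) then give
$$\frac d{dt}\Big(\frac12|\sigma|^2+M'E\Big)\le C-E+C\rho^2+C\rho|\sigma|.$$
Integration and Young's inequality give (9). ∎

The next lemma is an error bound whose constant is small at most scales.

**Lemma 4.** *Suppose that (4) has more than one feasible point, and let $\varepsilon>0$. There are numbers $\delta_l^\varepsilon\ge2^{-l}$ with $\sum_l(\delta_l^\varepsilon)^{N/2}<\infty$ such that*
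$$1+\operatorname{dist}(\sigma,S_\varepsilon)\le2^l\delta_l^\varepsilon\,(1+\Delta(\sigma))\quad\text{whenever }|\sigma|\le2^l.$$

**Proof.** We can write
$$\Delta(\sigma)=\sum_i\max_{\xi\in\Omega_i}\{\sigma\cdot(\xi-x_i^*)-f_i(\xi)+f_i(x_i^*)\},$$
and each summand is nonnegative. Take a feasible $\hat x$ and an index $i$ with $\nu=\hat x_i-x_i^*\ne0$. The $i$-th summand gives $\sigma\cdot\nu\le\Delta(\sigma)+C$. The other summands give $-\sigma\cdot\nu\le\Delta(\sigma)+C$. Hence $S_{2\varepsilon}$ lies within a bounded distance of the $N$-dimensional space $\nu^\perp$.

Fix $\sigma_0\in S_{\varepsilon/2}$. Let $P$ be the projection on $\nu^\perp$, and let $Z$ be the closure of $P(S_\varepsilon-\sigma_0)$. If $\sigma\in S_{2\varepsilon}$, convexity gives $\sigma_0+(\sigma-\sigma_0)/3\in S_\varepsilon$, so $P(\sigma-\sigma_0)\in3Z$. With $\vartheta_l$ from Lemma 2,
$$\operatorname{dist}(\sigma,S_\varepsilon)\le C+2^l\vartheta_l\quad\text{if }\sigma\in S_{2\varepsilon},\ |\sigma-\sigma_0|\le2^l.$$

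If instead $\Delta(\sigma)>2\varepsilon$, let $\hat\sigma$ be the projection of $\sigma$ on $S_\varepsilon$. The point $\hat\sigma+\frac{\varepsilon}{\Delta(\sigma)}(\sigma-\hat\sigma)$ lies in $S_{2\varepsilon}$ and is no farther from $\sigma_0$ than $\sigma$ is. So the last bound holds for $\sigma$ with the extra factor $\Delta(\sigma)/\varepsilon$. It remains to take $\delta_l^\varepsilon=C(2^{-l}+\vartheta_{l+l_1})$, where $2^{l_1}\ge1+|\sigma_0|$. ∎

The main theorem of this subsection follows.

**Theorem 1.** *For each problem there are numbers $\tau_k\ge1$ with*
$$\tau_{k-1}\le2^{1/4}\tau_k,\qquad\sum_k\tau_k^{-(q-1)}<\infty,$$
*and with the following property. For every solution of (5) and every $K>0$, $\sup_{I_k}|x-x^*|\to0$ as $k\to\infty$ through the indices satisfying*
$$A_i\le K2^{(k-i)/4}\tau_k\quad\text{for all }i\le k.\tag{12}$$
*In particular, $A_k=O(\tau_k)$ implies $x(t)\to x^*$.*

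**Proof.** Write $T=2^k$. Condition (12) gives
$$\int_0^{2T}\rho\le C\tau_k\sqrt T,\qquad\int_0^{2T}\rho^2\le C\tau_k^2\sqrt T,\qquad\rho^2\le\frac{C\tau_k^2}T\ \text{ on }[T/2,2T).\tag{13}$$

**i)** Suppose that $x^*$ is the only feasible point, and take $\tau_k=T^{1/16}$. By (7) and (13), $\int_0^{2T}\mathcal G\le CT^{5/8}$, and $\dot{\mathcal G}\le CT^{-7/8}$ on $[T/2,2T)$. For $t\in I_k$, averaging over $[t-T^{3/4},t]$ gives $\mathcal G(t)\le CT^{-1/8}$. Thus $s\to0$ on these windows, and compactness of $\Omega$ gives the claim.

**ii)** Otherwise Lemma 4 applies. Choose $\delta_l\in(0,1]$ such that
$$\sum_l\delta_l^{N/2}<\infty,\qquad\delta_{l\pm1}\le2^{1/4}\delta_l,\qquad\delta_l^{1/i}=o(\delta_l)\ \text{ for each integer }i\ge1.$$
Here $\delta_l^{1/i}$ is the sequence of Lemma 4 for $\varepsilon=1/i$. This choice is possible because any countable family of summable sequences is $o(\cdot)$ of a single summable sequence. Replacing $\delta_l$ by $\sup_{l'}2^{-|l-l'|/4}\delta_{l'}$ and rescaling gives the other conditions.

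The times $t_l=4^l\delta_l$ satisfy $t_0\le1$ and $3\le t_{l+1}/t_l\le5$. Put $\tau_k=\delta_l^{-1/2}$ when $t_l\le2^k<t_{l+1}$. Each $l$ serves at most three values of $k$, so $\tau_k$ has the stated regularity and summability. Moreover,
$$\tau_k\sqrt T\le\sqrt5\,2^l,\qquad2^l\delta_l\le\sqrt T/\tau_k.$$

Fix $\varepsilon=1/i$. By (9) and (13), $|\sigma|\le C2^l$ on $[0,2T]$. Lemma 4 and (8) therefore give, on this interval,
$$1+\operatorname{dist}(\sigma,S_\varepsilon)\le D_k(1+E),\qquad\text{where }1\le D_k=o(\sqrt T/\tau_k).$$
In (8), take $\hat\sigma$ to be the projection of $\sigma$ on $S_\varepsilon$. Then
$$E-\varepsilon\le C\mathcal G+C\sqrt{\mathcal G}\,D_k(1+E).$$
So $E\ge2\varepsilon$ forces $\mathcal G\ge\kappa D_k^{-2}$, with $\kappa$ depending on $\varepsilon$. By (7) and (13), on $[T/2,2T)$,
$$E\ge2\varepsilon\ \Longrightarrow\ \dot E\le-R_k\tau_k^2/T,\qquad\text{where }R_k\to\infty.$$
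By (9), $E\le C\tau_k^2$ at some time in $[T/2,3T/4]$. For large $k$, it follows that $E\le2\varepsilon$ at time $T$ and throughout $I_k$. Since $\varepsilon$ is arbitrarily small, (8) completes the proof. ∎

**Remark 2.** Suppose that $\sum_id_i$ is interior to $\sum_i\Omega_i$. Then $\Delta(\sigma)\ge\kappa|\sigma|-C$. With a fixed $\hat\sigma\in S_\varepsilon$, (8) gives $\mathcal G\ge\kappa$ whenever $E\ge2\varepsilon$. Every vanishing error is then tolerated, so the thresholds below come from boundary demands.

### 4.2 Errors That Are Not Tolerated

The construction peels thin caps off a paraboloid, one cap for each window. The error steers the multiplier through the caps in order.

**Lemma 5.** *Let $a_k\ge1$ be nondecreasing with $\sum_ka_k^{-N}<\infty$. There are nonincreasing numbers $g_k\in(0,1]$ with $a_kg_k\to\infty$, bounded sequences $(U_k)_{k\ge0}$ and $(\nu_l)_{l\ge1}$ in $\mathbb R^N$, and a vector $U_\infty$ such that*
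$$\begin{aligned}
&\nu_l\cdot U_{l-1}\ge g_l^2/4,\qquad\nu_l\cdot U_l\ge g_l^2/4,\qquad\nu_l\cdot U_\infty\le-1,\\
&\nu_l\cdot U_k\le-g_l^2/2\quad(l<k),\qquad\nu_l\cdot U_k\le(l-k+1)g_k^2\quad(l\ge k).
\end{aligned}\tag{14}$$

**Proof.** First choose a nondecreasing sequence $\tilde a_k\ge1$ with $\tilde a_k=o(a_k)$ and $\sum_k\tilde a_k^{-N}<\infty$. One choice is $\tilde a_k^{-N}=\sum_{i\ge1}a_{\max(k,k_i)}^{-N}$, with $k_i$ so large that $\sum_ka_{\max(k,k_i)}^{-N}\le2^{-i}$.

We list points $\xi_k\in[0,1]^{N-2}$ in consecutive layers. A layer that starts at index $k$ has mesh $g=2^{-i}$, where $2^i\le\tilde a_k<2^{i+1}$. It visits each point of the grid $\{0,g,\dots,1\}^{N-2}$ once, along a snake path of neighbouring points from one corner to a corner. For $N=2$, a layer is a single point. Each layer after the first starts at the corner where the previous one ended.

The first layer has depth zero. After a layer of mesh $g$, the depth increases by $g^2$. Let $g_k$ and $\zeta_k$ be the mesh and depth at index $k$. Then $g_k\ge1/\tilde a_k$, so $a_kg_k\to\infty$.

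The depths are bounded. To see this, let $n_i$ count the indices with $2^i\le\tilde a_k<2^{i+1}$. A layer of mesh $2^{-i}$ has at least $2^{i(N-2)}$ points, and every such layer except the last uses only these indices. Together these layers add at most $4^{-i}+n_i2^{-iN}$ to the depth. This is summable over $i$.

With $\bar\xi_l=(\xi_{l-1}+\xi_l)/2$, define
$$U_k=(\xi_k,\ |\xi_k|^2+\zeta_k,\ 1),\qquad\nu_l=(2\bar\xi_l,\ -1,\ \zeta_l+g_l^2/2-|\bar\xi_l|^2),$$
and $U_\infty=(0,\ 2+\sup_k\zeta_k,\ 1)$. Then $\nu_l\cdot U_\infty\le-1$ and
$$\nu_l\cdot U_k=\zeta_l-\zeta_k+g_l^2/2-|\xi_k-\bar\xi_l|^2.$$
For $k\in\{l-1,l\}$, we have $\zeta_k\le\zeta_l$ and $|\xi_k-\bar\xi_l|\le g_l/2$. For $k>l$ in the same layer as $l$, we have $|\xi_k-\bar\xi_l|\ge g_l$. For $k$ in a later layer, $\zeta_k\ge\zeta_l+g_l^2$. Finally, $\zeta_l-\zeta_k\le(l-k)g_k^2$ for $l\ge k$. These facts give (14). ∎

Now let $n\ge q+1$. Take $\chi_k>0$ with $\chi_{k+1}\le2^{-1/4}\chi_k$ and $\chi_l|\nu_l|\le1/4$. Define a compact convex set and its support function by
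$$\mathcal B=\Big\{\sum_{l\ge1}t_l\chi_l\nu_l:\ t_l\ge0,\ \sum_lt_l\le1\Big\},\qquad\varphi(y)=\max_{\xi\in\mathcal B}y\cdot\xi.$$
Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Consider the problem with data
$$\begin{gathered}
f_i^0=\tfrac c2|\cdot|^2,\qquad f_i^j=0\quad(1\le j<m),\\
\Omega_{1},\Omega_2=\{\ell(\xi,\pm1):\xi\in\mathcal B,\ 0\le\ell\le1\},\qquad\Omega_i=\{0\}\quad(i\ge3),\\
d_{i+2}=e_i\quad(1\le i\le N),\qquad d_1=-e_1-\dots-e_N.
\end{gathered}\tag{15}$$
The plus sign belongs to $\Omega_1$, and the remaining demands are zero. The solution is $x^*=0$.

A prime denotes the first $N$ coordinates of a vector in $\mathbb R^q$. For $i=1,2$, write the projection $p_i=x_i+\dot x_i\in\Omega_i$ as $(p_i',\pm\ell_i)$.

**Lemma 6.** *For problem (15) there are an initial state with $x(0)=x^*$ and constants $C_1,C_2$ with the following property. For every continuous piecewise linear path $\lambda(t)\in\mathbb R^N$ with $\lambda(0)=0$ and $|\dot\lambda|\le1/4$, there is an estimate $Y$ such that:*

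*(a) $\rho\le|\dot\lambda|+|x_1'|+|x_2'|$;*

*(b) $p_i'=0$ when $\lambda(t)=0$, and $|p_i'|\le C_1\chi_k$ when $\lambda(t)\in\operatorname{cone}\{U_k,U_{k+1}\}$;*

*(c) $\ell_1=\ell_2=1$ when $\varphi(\lambda(t))\ge C_2$.*

*The constant $C_1$ depends only on $\sup_l|\nu_l|$.*

**Proof.** Start with $x=0$, $z=0$, $w=0$ and $v_i=(\Lambda U_\infty,0)$ for all $i$. The constant $\Lambda$ is chosen below. Then $z\equiv0$, and $x_i\equiv0$ for $i\ge3$.

Put $\beta=\dot\lambda+x_1'+x_2'$, so that $|\beta|\le3/4$. For $1\le i\le N$, give agent $i+2$ the estimate $h_{i+2}/(1+\beta_i)$. Give all other agents their exact values. Solving this closed loop defines $Y$ as a function of time, and (a) holds. Since $b_{i+2}=\beta_ie_i$, equation (6) gives
$$\sigma'(t)=\Lambda U_\infty+\lambda(t).$$

The computation behind (10) shows that the linear system $\dot\theta=-\alpha L\theta-\omega$, $\dot\omega=\alpha L\theta$ is exponentially stable on $\mathcal T^2$. The pair $(v_\perp,w)$ starts at zero and obeys this system with a bounded forcing term. The point $p_i$ is the projection of $y_i=(1-c)x_i+v_i$ on $\Omega_i$. It follows that $|y_i-\sigma|\le C_0$, with $C_0$ independent of $\Lambda$ and $\lambda$. Choose $\Lambda=1+C_0\sup_l|\nu_l|$. Then
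$$\nu_l\cdot y_i'\le\nu_l\cdot\lambda-1\quad\text{for all }l.$$

To prove (b), write $p_i'=\sum_lt_l\chi_l\nu_l\in\mathcal B$. Since $(0,\pm\ell_i)\in\Omega_i$, the projection inequality gives $y_i'\cdot p_i'\ge0$. Hence
$$\sum_lt_l\chi_l\le\sum_lt_l\chi_l\,\nu_l\cdot\lambda.$$
If $\lambda=0$, then $p_i'=0$. If $\lambda$ is a positive multiple of a point of $[U_k,U_{k+1}]$, then (14) gives
$$\sum_{l<k}t_l\chi_l\le2\sum_{l\ge k}t_l\chi_l(l-k+1)\le C\chi_k$$
with an absolute constant $C$. This proves (b).

To prove (c), suppose that $\ell_1<1$. Then $(y_1-p_1)\cdot p_1=0$, because $p_1$ can be rescaled in both directions within $\Omega_1$. Hence $y_1\cdot\xi\le p_1\cdot\xi\le2$ for all $\xi\in\Omega_1$. The same argument applies to agent 2, so
$$\varphi(y_1')+y_{1,q}>2\Rightarrow\ell_1=1,\qquad\varphi(y_2')-y_{2,q}>2\Rightarrow\ell_2=1.\tag{16}$$
The last coordinates satisfy $\frac d{dt}(\sigma_q-s_q)=\ell_2-\ell_1$ and $|s_q|\le1$. Since $\varphi\ge0$, (16) makes this derivative nonpositive when $\sigma_q>C_0+2$ and nonnegative when $\sigma_q<-C_0-2$. Thus $|\sigma_q|\le C_0+4$. Finally, $\varphi(y_i')\ge\varphi(\lambda)-C$, so (16) gives (c). ∎

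**Theorem 2.** *Let $n\ge q+1$, and let $a_k\ge1$ be nondecreasing with $\sum_ka_k^{-(q-1)}<\infty$.*

*(a) Some problem of the form (15) has a solution of (5) with $x(0)=x^*$ and $A_k\le a_k$ for all $k$, along which $x(t)$ converges to a feasible point at distance $\sqrt2$ from $x^*$.*

*(b) Let $k_0<k_1<\cdots$ be such that the numbers $a_l2^{-k_l/2}$ are at most one and decrease by a factor of at least two at each step. There are a problem of the form (15), an initial state and an index $l_0$ with the following property. For every set $J$ of positive integers, there is an estimate such that:*

- *$A_{k_l}\le a_l$ for $l\in J$, and $A_k\le1$ for all other $k$;*
- *$\rho=0$ before the first window $I_{k_l}$ with $l\in J$;*
- *$|x-x^*|\ge1$ at the midpoint of $I_{k_l}$ for every $l\in J$ with $l\ge l_0$.*

**Proof.** (a) Replace $a_k$ by $\min_{i\le k}2^{(k-i)/4}a_i$. This preserves the hypotheses and gives $a_{k+1}\le2^{1/4}a_k$. Apply Lemma 5, and take $\chi_k=\varsigma a_k2^{-k/2}$ with a small constant $\varsigma>0$. Let $\lambda=0$ on $[0,1]$, put $\lambda(2^k)=2^k\chi_kU_k$ for $k\ge1$, and interpolate linearly.

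On $I_k$ we have $|\dot\lambda|\le C\chi_k$, and Lemma 6(b) gives $|p_i'|\le C_1\chi_k$. Since $\dot x_i'=p_i'-x_i'$ and $\chi_{k-1}\le\sqrt2\chi_k$, we also have $|x_i'|\le C\chi_k$ there. These constants do not depend on $\varsigma$. For small $\varsigma$, Lemma 6(a) gives $A_k\le a_k$.

For $t\in I_k$ with $k\ge1$, (14) gives
$$\varphi(\lambda(t))\ge\tfrac14\,2^k\chi_k\chi_{k+1}g_{k+1}^2\ge\kappa\varsigma^2(a_{k+1}g_{k+1})^2\longrightarrow\infty.$$
By Lemma 6(c), eventually $\ell_1=\ell_2=1$. Therefore $x(t)\to(e_q,-e_q,0,\dots,0)$.

(b) Apply Lemma 5, and take $\chi_l=\varsigma a_l2^{-k_l/2}$. For $l\in J$ put $T=2^{k_l}$. Move $\lambda$ linearly from $0$ to $T\chi_lU_l$ during the first quarter of $I_{k_l}$. Hold it there during the second quarter, and return it linearly to $0$ during the third. At all other times let $\lambda=0$.

During such an excursion, $|\dot\lambda|$ and $|p_i'|$ are at most $C\chi_l$. At other times they vanish. The last quarter of each window is idle, so earlier windows contribute at most $C\varsigma e^{-t/8}$ to $|x_i'(t)|$. For small $\varsigma$, Lemma 6(a) gives the first two claims.

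During the second quarter, $\varphi(\lambda)\ge\varsigma^2(a_lg_l)^2/4$, which exceeds $C_2$ for large $l$. At the midpoint we then have $|x|\ge\sqrt2(1-e^{-T/4})$, and this is at least one for large $l$. ∎

**Remark 3.** Problem (15) has Lagrange multipliers, including the whole ray through $(U_\infty,0)$. The failure therefore does not come from an unsolvable KKT system. We have no closed formula for the projections on $\Omega_1$ and $\Omega_2$. However, keeping the first $k$ generators of $\mathcal B$ approximates these sets by polytopes within Hausdorff distance $O(2^{-k/4})$.

### 4.3 Exact Thresholds

Fix $q\ge3$, $n\ge q+1$, $m$, $c$, and a graph and gains satisfying Assumption 3. A condition on the estimate *guarantees* a conclusion if that conclusion holds for all such estimates and all problems and initial states allowed by Assumptions 1, 2 and 4.

**Theorem 3.**

*(i) Let $a_k\ge1$. The bounds $A_k\le a_k$ guarantee $x(t)\to x^*$ if and only if $(a_k)$ is bounded.*

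*(ii) Let $a_k\ge1$ be nondecreasing. The bounds $A_k\le a_k$ guarantee $\liminf_{t\to\infty}|x(t)-x^*|=0$ if and only if*
$$\sum_ka_k^{-(q-1)}=\infty.$$
*If the series converges, $x(t)$ can converge to a feasible point that is not optimal.*

*(iii) Let $\Gamma:[1,\infty)\to[0,1]$ be nonincreasing. For random estimates, the bounds $\mathbb P(A_k>\tau)\le\Gamma(\tau)$ for all $k$ and all $\tau\ge1$ guarantee $x(t)\to x^*$ almost surely if and only if*
$$\Gamma(\tau)=O(\tau^{-(q-1)}).$$

**Proof.** (i) Sufficiency follows from Theorem 1, since $\tau_k\ge1$. If $(a_k)$ is unbounded, choose sufficiently sparse indices $k_l$ with $a_{k_l}\ge l+1$. Apply Theorem 2(b) to the sequence $l+1$, with every window active.

(ii) If the series diverges, then $a_k\le\tau_k$ for infinitely many $k$. By monotonicity, these indices satisfy (12) with $K=1$, so Theorem 1 applies. If the series converges, use Theorem 2(a).

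(iii) Suppose that $\Gamma(\tau)=O(\tau^{-N})$. The sequence $\tau_k$ is deterministic, and
$$\sum_k\mathbb P(A_k>\tau_k)\le C\sum_k\tau_k^{-N}<\infty.$$
The first Borel–Cantelli lemma and Theorem 1 give almost sure convergence. No independence is needed.

Otherwise choose increasing $t_i\ge1$ with $t_i^N\Gamma(t_i)\ge2^i$. Form $(a_l)$ by repeating each $t_i$ exactly $\lceil1/\Gamma(t_i)\rceil$ times. Then $\sum_la_l^{-N}<\infty$ and $\sum_l\Gamma(a_l)=\infty$. In Theorem 2(b), put each $l$ into $J$ independently with probability $\Gamma(a_l)$. For $\tau\ge1$, the event $A_k>\tau$ requires $k=k_l$, $l\in J$ and $\tau<a_l$. Its probability is thus at most $\Gamma(\tau)$. By the second Borel–Cantelli lemma, $J$ is almost surely infinite, so almost surely $x(t)\not\to x^*$. ∎

**Corollary 1.** *Let $n\ge q+1$. Consider (5) with $Y=H$ and an additive input $u$ in the equation for $v$. For the problem of Theorem 2(b), this system is not iISS with respect to any nonempty closed set $\mathcal M$ on which $x=x^*$. This remains true on the invariant subspace $w\in\mathcal T$.*

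**Proof.** Suppose that (3) holds. Let $R\ge1$ bound the distance from $\mathcal M$ of the initial state in Theorem 2(b). Choose $T$, and then $\bar u>0$, so that
$$\alpha_2(R,T)+2T\alpha_3(\bar u)\le\alpha_1(1/2).$$
If $|u|\le\bar u$, apply (3) from the times $0,T,2T,\dots$ in turn. This shows that $\operatorname{dist}(\phi(t),\mathcal M)\le1/2$ for all $t\ge T$.

By (6), the solution in Theorem 2(b) with $J=\{l\}$ is a solution of the present system with $u=H^{-1}b$. Here $\sup|u|\le Ca_l2^{-k_l/2}\to0$ as $l\to\infty$. For large $l$, it nevertheless has $|x-x^*|\ge1$ at a time later than $T$. This is a contradiction. ∎

## 5 Examples

The setting is that of Section 4.3.

**Logarithmic corrections.** For the envelope $\rho(t)\le t^{-1/2}(1+\log t)^{\vartheta}$, $t\ge1$, Theorem 3 gives three regimes.

| Exponent | Worst-case behaviour of $x(t)$ |
|---|---|
| $\vartheta=0$ | It converges to $x^*$. |
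| $0<\vartheta\le1/(q-1)$ | It may fail to converge, but $x^*$ is always a limit point. |
| $\vartheta>1/(q-1)$ | It may converge to a wrong feasible point. |

**Moment conditions.** The condition $\sup_k\mathbb E A_k^p<\infty$ guarantees almost sure convergence if and only if $p\ge q-1$. Sufficiency follows from Markov's inequality. For $p<q-1$, apply Theorem 3(iii) with $\Gamma(\tau)=\tau^{-p'}$, where $p<p'<q-1$.

**Averaged measurements.** Suppose that agent $i$ averages a white-noise measurement of $h_i$. For $t\ge1$ it uses
$$Y_{ii}(t)=\max\{\underline h,\ h_i+W_i(t)/t\},$$
where $W_i$ is a Brownian motion and $0<\underline h<h^*$. By the law of the iterated logarithm, $(A_k)$ is almost surely unbounded, so Theorem 3(i) gives no guarantee. By Brownian scaling, however, the $A_k$ have uniformly Gaussian tails. Theorem 3(iii) then gives $x(t)\to x^*$ almost surely.

## 6 Conclusion

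For compact local constraints and Lipschitz penalties, the exponential accuracy required of the eigenvector estimate in [1] can be weakened to $O(t^{-1/2})$, and in the worst case no further. Beyond that rate, the exponent $q-1$ determines both when a wrong limit is possible and which random errors are harmless. If several nonsmooth terms of an agent are indicator functions, the auxiliary variables can drift as well. The sharp exponent in that case is not determined here.
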